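# Multi-dueling Bandits: From Logarithmic Regret to the Optimal Dependence on the Comparison Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-armed multi-dueling bandit problem of Du, Wang and Huang, in which an agent plays at most $m$ arms, observes all duels among them, and pays their average gap. The logarithmic term in their bound for MultiRUCB stays above $\sum_{i>1}\Delta_i^{-1}\ln T$ however large $m$ is. We propose an anytime algorithm, MultiReferee, with regret

$$
O\Big(\Big[\frac1{\Delta_2^2}\min_{2\le s\le m}\frac{\Delta_s}{s}+\frac1{m^2}\sum_{i>1}\frac1{\Delta_i}\Big]\ln T+\frac Km\Big).
$$

The coefficient of $\ln T$ is optimal up to a universal constant on every instance with gaps at most $1/4$. The same algorithm is minimax optimal up to a universal constant for all $K$, $m$ and $T$. We then drop the link function and assume only a Condorcet winner. In that case, for every list of gaps, the optimal worst-case coefficient has order $\Delta_2^{-1}+m^{-1}\sum_{i>1}\Delta_i^{-1}$.

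## 1 Introduction

In the dueling bandit problem [17], an agent learns which of $K$ arms is best from noisy comparisons of two arms at a time. Applications such as online ranker evaluation allow several arms to be compared in one trial, which led to the multi-dueling problem [5, 15]. Its basic question is how much regret a larger comparison set saves.

Du, Wang and Huang [6] gave a finite-time analysis for sets of at most $m$ arms. Their main result, Theorem 3, bounds the regret of MultiRUCB by

$$
\frac{m+1}{m-1}\sum_{i>1}\frac{4\alpha\Delta_{\max}}{\Delta_i^2}\ln T\qquad(\alpha>1)
$$

plus terms that involve the inverse squared gaps between all pairs of suboptimal arms. A second branch of the theorem moves those gaps into the coefficient of $\ln T$. In both branches the coefficient exceeds $H:=\sum_{i>1}1/\Delta_i$ for every $m$.

Sharper results are known for two arms. Komiyama et al. [11] found the asymptotically optimal regret under a Condorcet winner. Zimmert and Seldin [18] obtained $O(\min\{H\ln T,\sqrt{KT}\})$ for utility-based duels, and Saha and Gaillard [13] obtained it under a Condorcet winner. These algorithms can be run in the model of [6]. To our knowledge they give the best explicit finite-time rates available there, although they gain nothing from $m$.

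For other kinds of subset feedback, Akash, Gajane and Singh [3] proved the same $m$-independent rates when only the winner is shown. Saha and Gopalan [14] gained a factor $m$ from ranking feedback in the multinomial logit model. Finally, the general theory of structured bandits [9, 16] expresses the exact asymptotic constant as the value of an optimization problem, here with one variable per subset. It does not give the dependence on $m$ explicitly or determine the minimax regret.

We determine both up to universal constants. The table shows the coefficient of $\ln T$ when all gaps have order $\Delta\le1/4$, and the worst-case regret when $T\ge\max\{K,m^2\}$.

| | Coefficient of $\ln T$ | Worst-case regret |
|---|---|---|
| MultiRUCB [6] | $O(K/\Delta)$ | not given |
| Two-dueling algorithms [13, 18] | $O(K/\Delta)$ | $O(\sqrt{KT})$ |
| Model of [6] (Theorems 3 and 4) | $\Theta(K/(m^2\Delta))$ | $\Theta(\sqrt T+\sqrt{KT}/m)$ |
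| Condorcet winner only (Theorem 5) | $\Theta(K/(m\Delta))$ | not studied |

Our algorithm keeps some eliminated arms in the comparison set as *referees*, and chooses how many from the data. Known suboptimal arms are also useful for exploration in linear bandits [12]. We borrow comparison against a fixed reference from Doubler [2], phased elimination with squared horizons from [4, 7], and halving followed by a threshold test from [7, 10]. Our Condorcet algorithm builds on self-play of Tsallis-INF [13, 18].

## 2 Problem Setting

We use the model of [6]. The arms $[K]=\{1,\dots,K\}$ have utilities $1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$, and the agent does not know the labeling. Arm $i$ beats arm $j$ with probability $p_{ij}=(1+\mu_i-\mu_j)/2$. In terms of the gaps $\Delta_i:=p_{1i}-\frac12\in[0,\frac12]$, this linear link reads

$$
p_{ij}=\tfrac12+\Delta_j-\Delta_i .
$$

In round $t$ the agent plays a nonempty set $\mathcal A_t$ of at most $m$ arms, where $2\le m\le K$. For every pair in $\mathcal A_t$ it observes an independent outcome $Y_t(i,j)=1-Y_t(j,i)\sim\mathrm{Bernoulli}(p_{ij})$. We set $Y_t(i,i)=\frac12$. Writing $\bar\Delta(A)$ for the average gap in $A$, the regret is $R_T=\sum_{t\le T}\bar\Delta(\mathcal A_t)$.

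Our gap-dependent bounds use

$$
\rho:=\min_{2\le s\le m}\frac{\Delta_s}{s},\qquad \Gamma:=\frac{\rho}{\Delta_2^2}+\frac{H}{m^2}.
$$

Our worst-case bounds use the increasing functions

$$
V(T):=\frac Km+\frac{\sqrt{KT}}m+G(T),\qquad
G(T):=\begin{cases}\Big(\dfrac{T^2\ln(em^2/T)}{m}\Big)^{1/3},&T\le m^2,\\[2mm] \sqrt T,&T\ge m^2.\end{cases}
$$

Throughout, $h:=\lfloor m/2\rfloor\ge m/3$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. An algorithm is *consistent* on a class of instances if $\mathbb E[R_T]=o(T^a)$ for every $a>0$ and every instance in the class.

## 3 Two Component Algorithms

Both components use a procedure Measure$(S,W,N)$, where $S$ is a set of arms to be evaluated and $W$ is a nonempty set of at most $h$ referees. It splits $S$ into $\lceil|S|/h\rceil$ blocks of at most $h$ arms and plays $B\cup W$ for $N$ rounds for each block $B$. For $i\in B$, it returns the average $\hat y_i$ of $Y_t(j,i)$ over these rounds and over $j\in W$. Thus

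$$
\hat y_i=\tfrac12-\bar\Delta(W)+\Delta_i+\xi_i, \tag{1}
$$

where the offset is common to all arms and $\xi_i$ is a centered average of $|W|N$ independent $[0,1]$-valued variables. Put $\sigma=(|W|N)^{-1/2}$. Conditionally on the past, Hoeffding's lemma gives

$$
\Pr[|\xi_i|>x]\le2e^{-2x^2/\sigma^2},\qquad \mathbb E|\xi_i|\le\sigma,\qquad \mathbb E\max_{i\in S}|\xi_i|\le\sigma\sqrt{\ln(2|S|)}. \tag{2}
$$

### 3.1 RefereeElim with Regret Certificates

RefereeElim maintains an upper estimate $U_i$ of every gap, including those of eliminated arms. Using $w$ referees with gaps at most $u$ costs at most $u$ per round and gives about $w$ duels per arm, so the algorithm minimizes $u/w$. Before each round it announces a *certificate* $c_t\in[0,1]$, which bounds that round's regret with high probability.

**Algorithm 1: RefereeElim.** First run the *sweep* Measure$([K],W,1)$ with any $h$ referees and certificates $1$. Then run epochs $k=0,1,\dots$ of exactly $T_k=K^{2^k}$ rounds. In epoch $k$, set $L=2\ln T_k$, $\epsilon_\ell=2^{-\ell}\sqrt{L/h}$ and $S_0=[K]$. Run the following phases $\ell=0,1,\dots$ until the epoch ends.

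1. If $|S_\ell|=1$, play $S_\ell$ for the rest of the epoch with certificates $0$.
2. If $\ell=0$, reuse the estimates of the sweep without playing.
3. If $\ell\ge1$, let $U_{(w)}$ be the $w$-th smallest of $U_1,\dots,U_K$, and put $u_w=\max\{U_{(w)},16\epsilon_\ell\}$. Choose $w\in[h]$ minimizing $u_w/w$, and let $W$ be the $w$ arms with smallest $U_i$. Run Measure$(S_\ell,W,\lceil4^\ell h/w\rceil)$ with certificates $\min\{1,u_w\}$.
4. For $i\in S_\ell$, set $U_i=\hat y_i-\min_{j\in S_\ell}\hat y_j+2\epsilon_\ell$. Set $S_{\ell+1}=\{i\in S_\ell:U_i\le8\epsilon_\ell\}$.

**Theorem 1.** *For every instance and every $T\ge1$, RefereeElim satisfies*

$$
\mathbb E\sum_{t\le T}c_t\lesssim\frac Km+\Gamma\ln(KT),\qquad \mathbb E\sum_{t\ge1}\big(\bar\Delta(\mathcal A_t)-c_t\big)^+\le2 .
$$

*Proof sketch* (full proof in Appendix A). While more than $h$ arms remain, they referee one another, and the cost is $O(LH/m^2)$. Afterwards the referees are chosen within a constant factor of optimally, and the cost is $O(L\rho/\Delta_2^2)$. $\square$

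**Remark 1.** Let $K=m\ge4$, $\Delta_2=\epsilon$ and $\Delta_3=\dots=\Delta_K=\sqrt m\,\epsilon$. Separating the two best arms by playing them alone costs order $\epsilon^{-1}\ln T$. Here $\Gamma\asymp1/(\sqrt m\,\epsilon)$, so using eliminated arms saves a factor $\sqrt m$.

### 3.2 HalvingElim with a Known Horizon

The union bounds in RefereeElim lose logarithmic factors in the worst case. HalvingElim avoids them by allowing the best arm to be lost, provided a nearly equal arm is kept. It maintains a shrinking *pool* $S$, initially $[K]$.

**Algorithm 2: HalvingElim, with horizon $T$.**

*Stage A.* Put $K'=K+h\ln(2h)$ and $\sigma_\ell=2^{-\ell}/\sqrt h$. Let $\ell_A$ be the least $\ell\ge0$ with $\sigma_\ell\le\sqrt{K'/T}/h$. For $\ell=0,\dots,\ell_A$, as long as $n:=|S|>h$:

1. Draw a uniformly random $h$-subset $W$ of $S$, and set $Q_0=S$.
2. For $r=0,1,\dots$, while $|Q_r|>h$, run Measure$(Q_r,W,4^\ell\lceil(3/2)^r\rceil)$ and let $Q_{r+1}$ be the $\lceil|Q_r|/2\rceil$ arms with smallest estimates. Call the last set $Q$. If $\ell=\ell_A$, set $S\leftarrow Q$ and end the stage.
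3. Run Measure$(Q,W,4^\ell\lceil n/h\rceil)$, and let $z$ be the arm with the smallest estimate.
4. Run Measure$(S,W,4^\ell)$. Keep in $S$ the arms with $\hat y_i\le\hat y_z+2a_\ell$, where $a_\ell=\sigma_\ell\sqrt{\ell_A-\ell}$.

*Stage B.* Put $\delta_\ell=2^{-\ell}\sqrt{\ln(2m)/m}$. Let $\ell_B$ be the least $\ell\ge0$ with $\delta_\ell\le G(T)/T$, and put $\lambda_\ell=\ell_B-\ell+1$. For $\ell=0,\dots,\ell_B$, as long as $n:=|S|\ge2$:

5. If $\ell\ge1$ and $n\ge m\delta_\ell$, set $W=S$. Otherwise let $W$ be any $h$ arms.
6. Run Measure$(S,W,\lceil\lambda_\ell\ln(2n)/(|W|\delta_\ell^2)\rceil)$. Keep in $S$ the arms with $\hat y_i\le\min_{j\in S}\hat y_j+2\delta_\ell$.

Finally, choose any $\hat x\in S$ and play $\{\hat x\}$ in all remaining rounds.

**Theorem 2.** *For every instance and every $T\ge1$, HalvingElim with horizon $T$ has $\mathbb E[R_T]\lesssim V(T)$.*

*Proof sketch* (full proof in Appendix B). In Stage A we control the sum of the gaps in the pool, which needs no union bound over $K$ arms. In Stage B, step 5 chooses between a few good referees and many arbitrary ones. Balancing the cost of Stage B against $T\delta_{\ell_B}$ gives $G(T)$. $\square$

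## 4 MultiReferee for Multi-Dueling Bandits

The certificates let us combine the components without knowing $\Gamma$ or $T$. The rule is in the spirit of regret balancing [1].

**Algorithm 3: MultiReferee.** Maintain two processes, each with its own clock, randomness and observations. Process E is RefereeElim. Process M runs HalvingElim afresh with the successive horizons $\max\{n\in\mathbb N:V(n)\le2^kV(1)\}$, $k=0,1,\dots$. In round $t$, advance E if its past certificates and its next certificate sum to at most $V(t)$. Otherwise advance M.

The following theorem is our main result.

**Theorem 3.** *For every $2\le m\le K$, every instance and every $T\ge1$, MultiReferee satisfies*

$$
\mathbb E[R_T]\lesssim\min\Big\{\Gamma\ln T+\frac Km,\ V(T)\Big\}.
$$

*Proof sketch* (full proof in Appendix C). The rule caps the certificates of E at $V(T)$. Process M runs only when its own guarantee is smaller than those certificates. $\square$

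Both bounds have matching lower bounds.

**Theorem 4.** *Let $2\le m\le K$.*

*(a) Every algorithm that is consistent on linear-link instances satisfies, on each such instance,*

$$
\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\ln T}\ge\frac{1-4\Delta_K^2}{12}\,\Gamma .
$$

*(b) For every $T\ge1$ and every algorithm, some linear-link instance has $\mathbb E[R_T]\gtrsim\min\{T,V(T)\}$.*

*Proof sketch* (full proof in Appendix D). Arm $i$ needs order $\Delta_i^{-2}\ln T$ duels. A round with $s$ arms gives it at most $s-1$ duels and costs at least $\rho(s-1)/2$. For the term $G(T)$, we hide the best arm in a small cluster and make all other referees expensive. $\square$

**Remark 2.** Since $\Gamma\le H$ and $K\le H$, for $T\ge2$ Theorem 3 is never worse in order than the bounds of [6, 13, 18] in this model. For comparable gaps it divides the coefficient of $\ln T$ by order $m^2$. It also has no dependence on the gaps between suboptimal arms, whereas the bound of [6] is infinite when two of them tie. We have not optimized the universal constants.

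**Remark 3.** The minimax regret is $\Theta(\min\{T,V(T)\})$. In particular, when $m\ge\sqrt K$ and $T\ge m^2$ it is $\Theta(\sqrt T)$, as for two arms.

## 5 Extension of the Link Function

Now let $(p_{ij})$ be any preference matrix with a Condorcet winner, that is, $\Delta_i=p_{1i}-\frac12>0$ for all $i>1$. We still order the arms by their gaps. RefereeElim needs only a two-sided form of Property 1 of [6].

**Corollary 1.** *Suppose that $\Delta_i/\gamma\le p_{1j}-p_{ij}\le\gamma\Delta_i$ for all $i,j$ and some unknown $\gamma\ge1$. Then RefereeElim has $\mathbb E[R_T]\lesssim K/m+\gamma^4\Gamma\ln(KT)$.*

The proof is in Appendix A. The logit link on utilities in $[0,1]$ has slope between $0.19$ and $0.25$, so it satisfies the condition with $\gamma=4/3$.

Without such a condition, a suboptimal arm may lose only to arm 1, and arbitrary referees can be uninformative. The next algorithm lets $h$ learners search for arm 1 in parallel, and tests the other arms against each learner's choices.

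**Algorithm 4: GroupSparring, with horizon $T\ge m$.** Put $L=3\ln T$. Assign each arm independently and uniformly to one of $h$ groups. Each nonempty group runs Tsallis-INF [18] on its arms. The active set is $S=[K]$, and all counters start at zero.

*Stage I.* While $|S|>m$:

1. Call a group *live* if it has an active arm. For a live group $a$, let $\omega_a$ be its learner's current distribution, which has full support, and let $q_a$ be $\omega_a$ conditioned on $S$. For the other groups, let the $q_a$ be point masses on distinct active arms.
2. Draw $I_a,J_a\sim q_a$ for every $a$, all independently, and play the set of drawn arms. In a live group, obtain $I_a$ by letting the learner propose an arm from $\omega_a$ and redrawing from $q_a$ if the proposal is inactive.
3. Give each live learner loss $1$ if its proposal was inactive, and otherwise loss $\frac12Y_t(J_a,I_a)+\frac1{2h}\sum_bY_t(J_b,I_a)$.
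4. Let $k_i=|\{b:J_b=i\}|\le2$. Add $k_i$ to $M_i$, and add $k_i(Y_t(I_a,i)-\frac12)$ to $Z_{a,i}$ for every $a$. Remove $i$ from $S$ if $Z_{a,i}>\sqrt{LM_i}$ for some $a$.

*Stage II.* Play $S$ in every round, or any arm if $S$ is empty. After the $r$-th round of this stage, remove $i$ if some $j\in S$ has beaten it in more than $r/2+\sqrt{Lr}$ of these rounds.

**Theorem 5.** *(a) GroupSparring, restarted with horizons $m^{2^k}$ for $k=0,1,\dots$, satisfies on every Condorcet instance and for every $T\ge1$*

$$
\mathbb E[R_T]\lesssim\Big(\frac1{\Delta_2}+\frac Hm\Big)\ln(mT).
$$

*(b) For every list of gaps there is a Condorcet instance with those gaps on which every algorithm consistent on Condorcet instances has*

$$
\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\ln T}\ge\frac1{12}\Big(\frac1{\Delta_2}+\frac Hm\Big).
$$

*Proof sketch* (full proof in Appendix E). The group containing arm 1 has expected complexity $H/h$, so its learner beats the played arms almost as often as arm 1 would. Step 4 limits how often any learner can beat an active arm. Together these facts bound the advantage of arm 1 over the played arms, which is the regret. $\square$

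**Remark 4.** For equal gaps, the instance in (b) itself has a linear link. Hence an algorithm that is consistent on all Condorcet instances cannot also gain the factor $m^2$ on linear ones.

## 6 Conclusion

We determined the gap-dependent and minimax regret of multi-dueling bandits up to universal constants, and attained both with one anytime algorithm. For comparable gaps, comparing $m$ arms is worth a factor $m^2$ under a linear link and a factor $m$ under a Condorcet winner alone. The factor $m^2$ uses the model's assumption that duels within a round are independent. The minimax regret under a Condorcet winner and an empirical evaluation are left for future work.

## A Proof of Theorem 1

Call epoch $k$ *good* if $|\xi_i|\le\epsilon_\ell$ for all $i\in S_\ell$ in every phase $\ell$ that it completes, including phase 0. In phase $\ell$ we have $|W|N\ge4^\ell h=L/\epsilon_\ell^2$. By (2), each estimate fails with probability at most $2e^{-2L}=2T_k^{-4}$. There are at most $T_k$ completed phases and $K\le T_k$ arms, so the epoch is bad with probability at most $2T_k^{-2}$. The expected total number of rounds in bad epochs is therefore at most $\sum_k2/T_k\le2$.

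**Lemma 1.** *In a good epoch, at the start of each phase $\ell\ge1$, we have $1\in S_\ell$, $U_i\le16\epsilon_\ell$ for $i\in S_\ell$, and*

$$
\Delta_i\le U_i\le\max\{2\Delta_i,16\epsilon_\ell\}\qquad\text{for all }i\in[K].
$$

*Proof.* Suppose $1\in S_\ell$, as holds for $\ell=0$. Then $\min_{j\in S_\ell}\hat y_j$ is within $\epsilon_\ell$ of the offset in (1). Step 4 therefore gives $\Delta_i\le U_i\le\Delta_i+4\epsilon_\ell$ on $S_\ell$, and in particular arm 1 is kept. A kept arm has $U_i\le8\epsilon_\ell=16\epsilon_{\ell+1}$. A removed arm has $\Delta_i>4\epsilon_\ell$, so $U_i\le2\Delta_i$, and its $U_i$ does not change again in this epoch. Induction completes the proof. $\square$

*Proof of Theorem 1.* In a good epoch, every arm played in step 3 has gap at most $u_w$, and step 1 can only play $\{1\}$. So the certificates are valid outside bad epochs, which proves the second claim.

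Consider a phase $\ell\ge1$ of a good epoch with $n=|S_\ell|\ge2$. Lemma 1 gives $\epsilon_\ell\ge\Delta_2/16$. Since $\lceil4^\ell h/w\rceil\le2L/(w\epsilon_\ell^2)$, the certificates of the phase sum to at most

$$
\Big\lceil\frac nh\Big\rceil\frac{2L}{\epsilon_\ell^2}\min_{w\in[h]}\frac{u_w}{w}. \tag{3}
$$

*Case $n>h$.* Here $u_h=16\epsilon_\ell$, so (3) is at most

$$
\frac{64nL}{h^2\epsilon_\ell}\le\frac{128L}{h^2\epsilon_\ell}\,\big|\{i>1:\Delta_i\le16\epsilon_\ell\}\big| .
$$

As $\sum_{\ell:16\epsilon_\ell\ge\Delta_i}1/\epsilon_\ell\le32/\Delta_i$, these phases contribute $O(LH/m^2)$.

*Case $n\le h$.* Let $s$ attain $\rho$, and consider $w=\lfloor s/2\rfloor\in[s/3,h]$. Lemma 1 gives $u_w\le2\Delta_s+16\epsilon_\ell$. So (3) is at most $2L\epsilon_\ell^{-2}(6\rho+48\epsilon_\ell/s)$. Summing over $\epsilon_\ell\ge\Delta_2/16$ gives $O(L\rho/\Delta_2^2+L/(s\Delta_2))$. Moreover, $1/(s\Delta_2)\le\Delta_s/(s\Delta_2^2)=\rho/\Delta_2^2$.

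Thus a good epoch contributes $O(\Gamma\ln T_k)$. An epoch begun by time $T$ has $T_k\le\max\{K,T^2\}$, and $\ln T_k$ doubles with $k$. Adding $\lceil K/h\rceil$ for the sweep and $2$ for bad epochs proves the first claim. $\square$

*Proof of Corollary 1.* Equation (1) now holds with a different common offset and with $\Delta_i$ replaced by

$$
\frac1{|W|}\sum_{j\in W}(p_{1j}-p_{ij})\in[\Delta_i/\gamma,\gamma\Delta_i].
$$

The proof of Lemma 1 then gives $\Delta_i/\gamma\le U_i\le\max\{2\gamma\Delta_i,16\epsilon_\ell\}$, with its other conclusions unchanged. In the two cases above, the sums now run over $16\gamma\epsilon_\ell\ge\Delta_i$ and $16\gamma\epsilon_\ell\ge\Delta_2$, and $6\rho$ becomes $6\gamma\rho$. The certificates of a good epoch thus sum to $O(\gamma^3\Gamma L)$, and each of its rounds has regret at most $\gamma c_t$. Sum over epochs as before. $\square$

## B Proof of Theorem 2

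For a pool $S$, let $\beta(S)=\min_{i\in S}\Delta_i$. The *excess* of a round is $(\bar\Delta(\mathcal A_t)-\beta(S))^+$, where $S$ is the current pool. For the analysis, let both stages finish even if they take more than $T$ rounds. Since $\hat x$ belongs to every pool,

$$
R_T\le T\Delta_{\hat x}+\text{(total excess of the two stages)}. \tag{4}
$$

We also need a tail estimate. Let $X$ be the maximum of $|\xi_i|$ over $n$ arms fixed before a call to Measure. Integrating (2) gives, for $a\ge\sigma$,

$$
\mathbb E[X\mathbf 1\{X>a\}]\le2n\Big(a+\frac{\sigma^2}{4a}\Big)e^{-2a^2/\sigma^2}\le3na\,e^{-2a^2/\sigma^2}. \tag{5}
$$

**Lemma 2.** *In Stage A, the expected increase of $\beta$ is $O(\sigma_{\ell_A})$, and the expected excess is $O(K/h+\sqrt{K'T}/h)$.*

*Proof.* Condition on the start of phase $\ell$, with pool $S$ of size $n>h$. Put $d_i=\Delta_i-\beta(S)$ and $D_\ell=\sum_{i\in S}d_i$, and write $\bar d(\cdot)$ for averages of $d$. Set $D_\ell=0$ if the phase is not run.

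*Halving.* At step $r$, let $\bar\xi$ be the average of $|\xi_i|$ over $Q_r$, and let $v$ be the average of $d_i+\xi_i$ over $Q_{r+1}$. At least half of the arms are kept, so $\bar d(Q_{r+1})\le v+2\bar\xi$. They have the smallest estimates, so $v\le\bar d(Q_r)+\bar\xi$. If a best arm $o$ of $Q_r$ is dropped, then also $v\le d_o+\xi_o$. Hence

$$
\bar d(Q_{r+1})\le\bar d(Q_r)+3\bar\xi,\qquad \min_{Q_{r+1}}d\le\min_{Q_r}d+|\xi_o|+2\bar\xi .
$$

Here $\mathbb E|\xi_i|\le(2/3)^{r/2}\sigma_\ell$. Summing over the steps yields, for all $r$,

$$
\mathbb E\,\bar d(Q_r)\le D_\ell/n+17\sigma_\ell,\qquad \mathbb E\min_{Q}d\le17\sigma_\ell . \tag{6}
$$

*Excess of the phase.* The sizes $|Q_r|=\lceil n/2^r\rceil$ are determined by $n$. The number of rounds in the phase is at most

$$
\frac{4^\ell n}{h}\Big(8\sum_{r\ge0}(3/4)^r+2+2\Big)=\frac{36\cdot4^\ell n}h .
$$

Every played set has at least $h$ arms. One pass over the blocks of $Q_r$ therefore has excess at most $\lceil|Q_r|/h\rceil(\bar d(Q_r)+\bar d(W))$. This also covers steps 3 and 4, which measure $Q$ and $Q_0$. Since $\mathbb E\bar d(W)=D_\ell/n$, (6) shows that the expected excess of the phase is

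$$
O\big(4^\ell(D_\ell+K\sigma_\ell)/h\big). \tag{7}
$$

*The next pool.* Let $\ell<\ell_A$, so that $a_\ell\ge\sigma_\ell$. By (2) and (6),

$$
\mathbb E d_z\le17\sigma_\ell+2\sigma_\ell\sqrt{h\ln(2h)/n}.
$$

An arm kept in step 4 has $d_i\le d_z+2a_\ell+|\xi_i|+|\xi_z|$. Summing over at most $n$ arms and using $2\sqrt{nh\ln(2h)}\le K'$ gives

$$
\mathbb E D_{\ell+1}\lesssim K'a_\ell . \tag{8}
$$

Arm $z$ is always kept. If a best arm $o$ of $S$ is dropped, then $\xi_o-\xi_z>2a_\ell+d_z$. So $\beta$ increases by at most $2X\mathbf 1\{X>a_\ell\}$, where $X=\max\{|\xi_o|,|\xi_z|\}$. Step 4 uses fresh duels, so (5) applies. With $j=\ell_A-\ell$, the expected increase is at most $12\sigma_{\ell_A}2^j\sqrt j\,e^{-2j}$, which is summable in $j$. In phase $\ell_A$ the expected increase is at most $17\sigma_{\ell_A}$, by (6). This proves the first claim.

Phase 0 has at most $36K/h$ rounds. If $\ell_A\ge1$, then $\sigma_{\ell_A}>\sqrt{K'/T}/(2h)$. By (7), (8) and $4^\ell=1/(h\sigma_\ell^2)$, the later phases have expected excess

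$$
\lesssim\frac{K'}{h^2}\sum_{\ell=1}^{\ell_A}\frac{\sqrt{\ell_A-\ell+1}}{\sigma_\ell}\lesssim\frac{K'}{h^2\sigma_{\ell_A}}\lesssim\frac{\sqrt{K'T}}h .\qquad\square
$$

For Stage B, define

$$
F(x):=\frac{\ln(e+mx)}{x(e+mx)} .
$$

Both $F(x)$ and $xF(x)$ are decreasing on $x>0$.

**Lemma 3.** *We have $F(\delta_0)\asymp1$, and $F(cG(T)/T)\asymp G(T)$ for $c\in[1/16,1]$.*

*Proof.* As $m\delta_0=\sqrt{m\ln(2m)}\ge1$, we have $F(\delta_0)\asymp\ln(2m)/(m\delta_0^2)=1$.

Put $x=cG(T)/T$. If $T\ge m^2$, then $mx\le1$ and $F(x)\asymp1/x\asymp\sqrt T$. Otherwise let $y=m^2/T>1$, so that $mx=c(y\ln(ey))^{1/3}$. Then $e+mx\asymp mx$ and $\ln(e+mx)\asymp\ln(ey)$. Hence $F(x)\asymp T^2\ln(ey)/(mG(T)^2)=G(T)$. $\square$

**Lemma 4.** *If Stage B starts from pool $S'$, then $\mathbb E[\Delta_{\hat x}]-\beta(S')\lesssim\delta_{\ell_B}$, and its expected excess is $O(1+G(T))$.*

*Proof.* In phase $\ell$, let $X=\max_{i\in S}|\xi_i|$. Since $\sigma^2\le\delta_\ell^2/(\lambda_\ell\ln(2n))$ and $n\ge2$, (2) and (5) give

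$$
\mathbb EX\le\delta_\ell,\qquad \mathbb E[X\mathbf 1\{X>\delta_\ell\}]\le3n\delta_\ell(2n)^{-2\lambda_\ell}\le2\delta_\ell4^{-\lambda_\ell}.
$$

Apply the argument of Lemma 2 with $z$ the empirical minimizer. It shows that $\beta$ increases by at most $2X\mathbf 1\{X>\delta_\ell\}$. As $\delta_\ell=2^{\lambda_\ell-1}\delta_{\ell_B}$, these increases sum to $O(\delta_{\ell_B})$ in expectation.

A kept arm has $\Delta_i\le\beta(S)+2\delta_\ell+2X$. So the *spread* of the new pool, meaning its largest gap minus its smallest, has expectation at most $4\delta_\ell$. If the stage stops early, the final spread is zero. This proves the first claim.

Since $n\le h$, phase $\ell$ has $N=\lceil\lambda_\ell\ln(2n)/(|W|\delta_\ell^2)\rceil$ rounds. There are three cases.

- If $\ell=0$, then $N\le3\lambda_0$.
- If $\ell\ge1$ and $2\le n<m\delta_\ell$, then $N\le1+\lambda_\ell\ln(2m\delta_\ell)/(h\delta_\ell^2)\lesssim1+\lambda_\ell F(\delta_\ell)$.
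- If $\ell\ge1$ and $n\ge m\delta_\ell$, then $3n\ge e+m\delta_\ell$, so $\ln(2n)/n\le3\delta_\ell F(\delta_\ell)$. This gives the deterministic bound $N\le1+3\lambda_\ell F(\delta_\ell)/\delta_\ell$. Only pool arms are played, so each round has excess at most the spread, whose expectation is at most $8\delta_\ell$.

Because $F(\delta_\ell)\ge F(\delta_0)\gtrsim1$, the expected excess of phase $\ell$ is $O(\lambda_\ell F(\delta_\ell))$. Because $F(\delta_\ell)\le2^{\ell-\ell_B}F(\delta_{\ell_B})$, the total is $O(F(\delta_{\ell_B}))$. Either $\ell_B=0$ or $\delta_{\ell_B}>G(T)/(2T)$, and Lemma 3 finishes the proof. $\square$

*Proof of Theorem 2.* By (4) and Lemmas 2 and 4,

$$
\mathbb E[R_T]\lesssim K/h+\sqrt{K'T}/h+G(T).
$$

Finally, $\sqrt{K'T}/h\le\sqrt{KT}/h+\sqrt{T\ln(2h)/h}$, and $\sqrt{T\ln(2h)/h}\lesssim\sqrt T\,m^{-1/3}\le G(T)$. $\square$

## C Proof of Theorem 3

We first show that M has expected regret $O(V(n))$ in its first $n$ rounds. Let $k\ge0$ be least with $V(n)\le2^kV(1)$. Runs $0,\dots,k$ cover these rounds. By Theorem 2 they cost $O(2^kV(1))=O(V(n))$.

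Each process uses only its own observations. We may therefore generate their two infinite trajectories independently and then interleave them. The schedule depends only on the trajectory of E. Let $X$ be the sum of the first $T$ certificates in that trajectory.

The certificates of the rounds that E actually plays by time $T$ sum to at most $\min\{X,V(T)\}$. Suppose M plays $n\ge1$ rounds by time $T$, the last at time $t$. The scheduling rule gives $V(n)\le V(t)<X$, and also $V(n)\le V(T)$. Since $n$ is independent of the trajectory of M, Theorem 1 yields

$$
\mathbb E[R_T]\lesssim1+\mathbb E\min\{X,V(T)\}\lesssim\min\Big\{\frac Km+\Gamma\ln(KT),\ V(T)\Big\}.
$$

If $T\ge K^{1/3}$, then $\ln(KT)\le4\ln T$ and we are done. If $T<K^{1/3}$, it suffices to show $V(T)\lesssim K/m$. Clearly $\sqrt{KT}/m\le K/m$. When $T\ge m^2$, we have $G(T)\le T/m\le K/m$. When $T\le m^2$,

$$
G(T)\le(K/m)^{2/9}\,m^{-1/9}\ln^{1/3}(em^2)\lesssim K/m.\qquad\square
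$$

## D Proof of Theorem 4

Let $N_{ij}$ count the duels between $i$ and $j$ up to time $T$, and put $N_i=\sum_{j\ne i}N_{ij}$. We use the standard change-of-measure inequality, which follows from the chain rule and data processing (see [8]). For preference matrices $P,P'$ and any event $E$ determined by the first $T$ rounds,

$$
\sum_{i<j}\mathbb E_P[N_{ij}]\,\mathrm{kl}(p_{ij},p'_{ij})\ge\mathrm{kl}\big({\Pr}_P[E],{\Pr}_{P'}[E]\big). \tag{9}
$$

Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies

$$
p\ln(1/q)-\ln2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.
$$

Let $E_i$ be the event that $\{i\}$ is played in more than $T/2$ rounds. These events are disjoint.

Suppose an algorithm is consistent on $P$ and $P'$, and arm 1 is best in $P$ but not in $P'$. Markov's inequality gives $\Pr_P[E_1]\to1$ and $\Pr_{P'}[E_1]=o(T^{a-1})$ for all $a>0$. Hence

$$
\text{the left side of (9) is at least }(1-o(1))\ln T. \tag{10}
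$$

**Lemma 5.** *On every trajectory, $R_T\ge m^{-2}\sum_i\Delta_iN_i$, and $R_T\ge\rho N_i/2$ for every arm $i$.*

*Proof.* A round with $s\ge2$ arms adds $s-1$ to $N_i$ for each arm played. That arm contributes $\Delta_i/s\ge(s-1)\Delta_i/m^2$ to the regret. The whole round costs at least

$$
\frac{\Delta_2+\dots+\Delta_s}s\ge\frac{\rho(2+\dots+s)}s\ge\frac{\rho(s-1)}2.\qquad\square
$$

*Proof of Theorem 4(a).* Assume $\Delta_K<\frac12$, since otherwise the claim is trivial. Fix $i>1$ and $0<\eta<\frac12-\Delta_K$. Let $P'$ have utilities $\mu_i'=1$ and $\mu'_j=1-2\eta-2\Delta_j$ for $j\ne i$. Only the duels of arm $i$ change, and each has divergence at most $(\Delta_i+\eta)^2/(\frac14-(\Delta_K+\eta)^2)$. Applying (10) and letting $\eta\to0$ gives

$$
\liminf_{T\to\infty}\frac{\mathbb E[N_i]}{\ln T}\ge\frac{1-4\Delta_K^2}{4\Delta_i^2}.
$$

Lemma 5 gives $3R_T\ge\rho N_2+m^{-2}\sum_i\Delta_iN_i$, and the claim follows. $\square$

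*Proof of Theorem 4(b).* Here the labels are fixed and need not follow the order of the gaps. Take $2\le n\le K$ and $0<\epsilon\le\frac18$. For $i\in[n]$, let $P_i$ give gap $0$ to arm $i$, gap $\epsilon$ to the rest of $[n]$, and gap $\frac18+\epsilon$ to all other arms. Let the reference matrix $P_0$ give gap $0$ to $[n]$ and gap $\frac18$ to the others.

The matrices $P_i$ and $P_0$ differ only in the duels of arm $i$, and each such duel has divergence at most $6\epsilon^2$ in either direction. Let $R$ be the worst-case expected regret of the algorithm. Under $P_i$, every set other than $\{i\}$ costs at least $\epsilon/2$, so

$$
R\ge\frac{\epsilon T}4\big(1-{\Pr}_{P_i}[E_i]\big). \tag{11}
$$

*The term $K/m$.* Take $n=K$ and $\epsilon=\frac18$. Some $i$ has $\Pr[\mathcal A_1=\{i\}]\le\frac12$, so $R\ge\frac1{32}$. In the first $t=\min\{T,\lfloor K/(2m)\rfloor\}$ rounds, at most $K/2$ arms are played. So some arm $i$ stays unplayed with $P_0$-probability at least $\frac12$. This event has the same probability under $P_i$, which gives $R\ge t/16$. Thus $R\gtrsim\min\{T,K/m\}$.

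*The term $\sqrt{KT}/m$.* Take $n=K$ and $\epsilon=\frac18\min\{1,\sqrt{K/T}/m\}$. We have $\sum_iN_i\le m^2T$. By (9) and the inequalities of Pinsker and Jensen,

$$
\frac1K\sum_i{\Pr}_{P_i}[E_i]\le\frac1K+\sqrt{\frac{3\epsilon^2m^2T}K}\le\frac34 .
$$

Now (11) gives $R\gtrsim\min\{T,\sqrt{KT}/m\}$.

*The term $G(T)$.* Take $\epsilon=G(T)/(16T)\le\frac18$ and $n=\max\{2,\lceil m\epsilon\rceil\}\le m$. Choose $i\in[n]$ with $\Pr_{P_0}[E_i]\le1/n$. If $\Pr_{P_i}[E_i]<0.9$, then (11) gives $R\gtrsim G(T)$. Otherwise (9) gives

$$
6\epsilon^2\,\mathbb E_{P_i}[N_i]\ge\mathrm{kl}(0.9,1/n)\ge0.9\ln n-0.33\ge0.4\ln n .
$$

Instance $P_i$ has $\rho\ge\min\{\epsilon/n,1/(8m)\}\ge\epsilon/(8n)$. Also $n\le e+m\epsilon\le n^3$. Lemmas 5 and 3 therefore give

$$
R\gtrsim\frac{\ln n}{n\epsilon}\gtrsim F(\epsilon)\asymp G(T).
$$

The three bounds together prove the claim. $\square$

## E Proof of Theorem 5

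We quote one result.

**Lemma 6** ([18, Theorem 1]). *Run Tsallis-INF with importance-weighted estimators and learning rate $2/\sqrt t$ on $k\ge2$ arms, against an adaptive adversary with losses in $[0,1]$. Let $\omega_t$ be its distributions. Let $\mathrm{Reg}$ be its expected loss over $T$ rounds minus the smallest expected loss of a fixed arm. Suppose that $d\in[0,1]^k$ has a unique zero entry $i^*$, that $C\ge0$, and that $\mathrm{Reg}\ge\mathbb E\sum_{t\le T}\langle\omega_t,d\rangle-C$. Then*

$$
\mathrm{Reg}\le\sum_{i\ne i^*}\frac{4\ln T+12}{d_i}+4\ln T+\frac2{\min_{i\ne i^*}d_i}+\frac32\sqrt k+8+C .
$$

For $T\ge2$, the right side is $C+O(\sum_{i\ne i^*}d_i^{-1}\ln T)$. The next two lemmas concern one run of GroupSparring with horizon $T\ge m$.

**Lemma 7.** *Stage I removes arm 1 with probability at most $1/T$.*

*Proof.* Given the past and the arms drawn, the increment of $Z_{a,1}$ has nonpositive mean and lies in an interval of length $k_1\le2$. By Hoeffding's lemma, $\exp(\theta Z_{a,1}-\theta^2M_1/4)$ is a supermartingale for each $\theta>0$.

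Fix $v\in[2T]$ and take $\theta=2\sqrt{L/v}$. By Ville's inequality, the probability that at some time $M_1=v$ and $Z_{a,1}>\sqrt{Lv}$ is at most $e^{-L}$. A union bound over $v$ and $a$ gives $2hT\cdot T^{-3}\le1/T$. $\square$

Let $\tau\le T$ be the number of Stage I rounds that begin with arm 1 active. The event $\{t\le\tau\}$ is determined before round $t$.

**Lemma 8.** *We have $\mathbb E\sum_{t\le\tau}\bar\Delta(\mathcal A_t)\lesssim LH/m$.*

*Proof.* Condition on the partition. Let $a$ be the group of arm 1, and let $H_a$ be the sum of $1/\Delta_i$ over its other arms. For $t\le\tau$, define

$$
\bar q=\frac1h\sum_bq_b,\qquad r_t=\langle\bar q,\Delta\rangle,\qquad g_t=\sum_{i,j}q_a(i)\,\bar q(j)\big(p_{ij}-\tfrac12\big).
$$

Put $\Phi=\mathbb E\sum_{t\le\tau}r_t$ and $\Psi=(\mathbb E\sum_{t\le\tau}g_t)^+$.

The arms $I_b$ of live groups are distinct, and so are those of the other groups. Hence $h/2\le|\mathcal A_t|\le2h\le m$. It follows that $\bar\Delta(\mathcal A_t)\le\frac2h\sum_b(\Delta_{I_b}+\Delta_{J_b})$, which has conditional mean $4r_t$. So it suffices to bound $\Phi$.

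*The learner bounds $\Phi$ in terms of $\Psi$.* Imagine that $Y_t$ is drawn for all pairs. For $t\le\tau$, learner $a$ faces the loss vector that equals $1$ on inactive arms and

$$
\tfrac12Y_t(J_a,i)+\tfrac1{2h}\sum_bY_t(J_b,i)
$$

on active arms $i$. Given the past, this vector is independent of the learner's proposal. For $\tau<t\le T$, continue a virtual copy of the learner with losses $\Delta_i/2$. This defines a valid adaptive adversary.

For $t\le\tau$, let $f$ be the conditional mean of the loss vector. Using $p_{ij}+p_{ji}=1$ for the self-play term, we get

$$
f(1)=\tfrac12-\tfrac12\langle q_a,\Delta\rangle-\tfrac12r_t,\qquad \langle q_a,f\rangle=\tfrac12-\tfrac12g_t\le\tfrac34 .
$$

Let $\pi$ be the mass that $\omega_a$ puts on inactive arms. Then $\langle\omega_a,f\rangle\ge\langle q_a,f\rangle+\pi/4$ and $\langle\omega_a,\Delta\rangle\le\langle q_a,\Delta\rangle+\pi/2$. Therefore

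$$
\langle\omega_a,f\rangle-f(1)\ge\tfrac12\langle\omega_a,\Delta\rangle+\tfrac12(r_t-g_t).
$$

Summing over the real and virtual rounds gives

$$
\mathrm{Reg}\ge\mathbb E\sum_{t\le T}\langle\omega_a,\Delta/2\rangle+\frac{\Phi-\Psi}2 .
$$

Apply Lemma 6 with $d=\Delta/2$ and $C=\Psi/2$. It gives $(\Phi-\Psi)/2\le\mathrm{Reg}\le\Psi/2+O(LH_a)$, so

$$
\Phi\le2\Psi+O(LH_a). \tag{12}
$$

If the group is $\{1\}$, then $\mathrm{Reg}=0$ and (12) holds as well.

*The tests bound $\Psi$ in terms of $\Phi$.* Evaluate the counters at time $\tau$. Since $I_a$ is conditionally independent of all the $J_b$,

$$
\Phi=\frac1h\sum_{i>1}\Delta_i\,\mathbb E M_i,\qquad \mathbb E\sum_{t\le\tau}g_t=\frac1h\sum_i\mathbb EZ_{a,i}.
$$

We have $\mathbb EZ_{a,1}\le0$. For $i>1$, the counter $Z_{a,i}$ grows by at most $1$ per round and stops changing once $i$ is removed. Hence

$$
Z_{a,i}\le\sqrt{LM_i}+1\le\Delta_iM_i/4+L/\Delta_i+1 .
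$$

Thus $\Psi\le\Phi/4+(LH+K)/h$. With (12) and $K\le H$, this gives $\Phi\lesssim L(H/h+H_a)$. Averaging over the partition, for which $\mathbb EH_a=H/h$, completes the proof. $\square$

*Proof of Theorem 5(a).* Suppose Stage II starts with arm 1 active. By Hoeffding's inequality, the following holds except with probability $2mTe^{-2L}\le1/T$. For all $r\le T$ and all arms $i\ne1$ present in round $r$ of the stage, the number of wins of arm 1 against $i$ is within $\sqrt{Lr}$ of $r(\frac12+\Delta_i)$.

On this event arm 1 is never removed, and every arm that survives round $r$ has $\Delta_i\le2\sqrt{L/r}$. So the stage costs at most

$$
\frac12+\sum_{r\le4L/\Delta_2^2}2\sqrt{L/r}\le\frac12+\frac{8L}{\Delta_2}.
$$

The failure events of the two stages add at most $1$ to the expected regret. With Lemma 8, one run therefore costs $O((1/\Delta_2+H/m)\ln T)$.

Under the restart schedule, a run begun by time $T$ has horizon at most $\max\{m,T^2\}$, and the logarithms of the horizons double. Summing over the runs proves (a). $\square$

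*Proof of Theorem 5(b).* Let $p_{1i}=\frac12+\Delta_i$, and let $p_{ij}=\frac12$ for $i,j>1$. Fix $i>1$ and a small $\eta>0$. Obtain $P'$ by setting $p'_{ij}=1-p'_{ji}=\frac12+\eta$ for all $j\ne i$, which makes $i$ the Condorcet winner.

Let $n_i$ count the rounds in which $i$ is played. Each such round contributes at most

$$
\frac{(\Delta_i+\eta)^2+m\eta^2}{1/4-\eta^2}
$$

to the left side of (9), and other rounds contribute nothing. Applying (10) and letting $\eta\to0$ gives $\liminf\mathbb E[n_i]/\ln T\ge1/(4\Delta_i^2)$.

Every set other than $\{1\}$ costs at least $\Delta_2/2$, so $R_T\ge\Delta_2n_2/2$. Also $R_T\ge\sum_i\Delta_in_i/m$. Hence $3R_T\ge\Delta_2n_2+\sum_i\Delta_in_i/m$, which proves (b). $\square$
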